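# The sign of cross-talk in multitasking associative networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an associative network storing many diluted patterns, can the other patterns help a given one to be retrieved? We study this on arbitrary finite networks, averaging over independent signs of the pattern entries. For unbiased signs and the Hebb rule, the mean square overlap of each pattern, and the probability that any given set of patterns is retrieved without error, never exceed their values for isolated patterns. For entries $\pm1$ the same holds for every symmetric prior with finite exponential moments on the hidden spins of the equivalent bipartite spin glass. For unbiased Hebbian networks we also prove that the free energy cost of cross-talk is nondecreasing in the strength of every link. This rests on a property of the Curie–Weiss model: a sample can be heated exactly by flipping a random set of spins chosen without looking at it. It follows that, for bounded entries and uniformly integrable squared pattern degrees, the region free of cross-talk is delimited by a single critical surface, whether or not the graph is tree-like. By contrast, any bias in $\pm1$ entries makes cross-talk constructive at high temperature on every finite Hebbian network with a loop.

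---

The Hopfield network [1], as analyzed by Amit, Gutfreund and Sompolinsky [2], retrieves one pattern at a time while the others act as noise. Diluting the patterns changes this picture. The network is then the marginal of a sparse bipartite spin glass (SG) and can retrieve many patterns at once [3], even extensively many when each involves finitely many neurons [4].

Sollich, Tantari, Annibale and Barra [5] studied this last regime by the cavity method, for general degree distributions. On one side of a critical surface they found that each pattern has the overlap distribution of an isolated one. On the other side, their numerics show retrieval degrading with the load when the entries are symmetrically distributed. For biased entries they suggested that the interference may instead be constructive.

This raises the question of what fixes the sign of the interference. At positive temperature even an isolated pattern is retrieved imperfectly. An unfrustrated loop then reinforces the patterns on it, a frustrated loop weakens them, and without bias the two are equally likely. Could a suitable architecture profit from cross-talk on average?

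The closest results concern individual bonds of an Ising SG with symmetric disorder. The averaged energy of a bond is nonpositive [6], and Kitatani, Nishimori and Aoki [7] showed that it is no lower than that of an isolated bond. Okuyama and Ohzeki treated a biased bond [8], and extended the symmetric bound to a product of two bonds [9]. The latter result covers the mean square overlap when the hidden spins are binary. They also found numerically that the extension to a product of three bonds fails. These bounds do not apply to a Hebbian pattern on three or more neurons: its couplings cannot be flipped one at a time, and in the bipartite form the size of its hidden spin responds to all its links.

Here we compare whole patterns, and any number of them jointly, with their isolated counterparts. For the Hebb rule we then prove monotonicity in every link and derive its consequence for the phase diagram. Finally we show how bias reverses the sign. No assumption of replica symmetry or tree structure is made.

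We consider $N$ neurons $\sigma_i=\pm1$ and $P$ patterns. Pattern $\mu$ has nonzero entries $\xi_i^\mu=w_i^\mu\epsilon_i^\mu$ on a set $O(\mu)$ of $e_\mu$ neurons. The bipartite graph of links $(i,\mu)$ and the amplitudes $w_i^\mu>0$ are fixed and arbitrary. The signs $\epsilon_i^\mu=\pm1$ are independent, and $\mathbb E$ averages over them. They are unbiased until Theorem 5. In terms of the overlaps $m_\mu=\sum_i\xi_i^\mu\sigma_i$, the partition function is

$$
Z=\sum_\sigma\nu(\sigma)\prod_\mu F_\mu,\qquad F_\mu=\int\rho_\mu(dz_\mu)\,\mathrm e^{z_\mu m_\mu}. \tag{1}
$$

Each hidden spin $z_\mu$ has a symmetric prior $\rho_\mu$ with finite exponential moments. The *Hebb rule* $F_\mu=\mathrm e^{\beta m_\mu^2/2}$ corresponds to a Gaussian prior of variance $\beta$.

The *background* $\nu$ is a strictly positive probability law that does not depend on the signs. It is uniform in [5]. Keeping it general lets us absorb into $\nu$, by conditioning, any patterns we are not examining.

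We write $\langle\cdot\rangle$ for the Gibbs average over $(\sigma,z)$. We write $\langle\cdot\rangle_0$ for the average for *isolated* patterns, where each pattern has its own private neurons and $\nu$ is uniform.

The two averages are related by a convolution. Put $z_\mu=\tau_\mu u_\mu$, with $u_\mu\ge0$ and $\tau_\mu$ a priori an independent uniform sign. Define the alignments $s_i^\mu=\epsilon_i^\mu\sigma_i\tau_\mu$, so that $|m_\mu|=|\sum_iw_i^\mu s_i^\mu|$. Both $\epsilon$ and $s$ belong to the group $G=\{\pm1\}^{\rm links}$.

For isolated patterns $u$ has a product law $R$, whose factor $R_\mu$ is the prior law of $u_\mu$ reweighted by $\prod_i\cosh(w_i^\mu u_\mu)$. Given $u$, the alignments are independent with means $\tanh(w_i^\mu u_\mu)$. Call this conditional law $\Pi_u$, and let $\Pi=\int R(du)\,\Pi_u$.

For a law $\kappa$ on $G$ set $(\kappa*g)(\epsilon)=\sum_s\kappa(s)g(\epsilon s)$. This operator is symmetric. Its eigenvalues are $\hat\kappa(S)=\sum_s\kappa(s)s_S$, where $s_S$ is the product of the coordinates in $S$.

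Let $f$ be the density, relative to the uniform law on $G$, of $(\sigma_i\tau_\mu)_{(i,\mu)}$ when $\sigma\sim\nu$ and $\tau$ is uniform. It does not depend on the amplitudes or priors. It is *even*, meaning invariant under reversal of all the coordinates of any one pattern. From $\mathrm e^{uws}=\cosh(uw)[1+s\tanh(uw)]$ we obtain

$$
\frac{Z}{\mathbb EZ}=(\Pi*f)(\epsilon),\qquad 
\text{Gibbs law of }(u,s)=\frac{R(du)\,\Pi_u(s)\,f(\epsilon s)}{(\Pi*f)(\epsilon)}. \tag{2}
$$

*Symmetric pattern distributions –* Our first result says that isolated patterns are extremal for three measures of retrieval. Call $\mu$ *perfectly retrieved* if $|m_\mu|=\sum_iw_i^\mu$.

**Theorem 1.** For unbiased signs and any graph, amplitudes, priors and background as above:

(a) If the functions $\phi_\mu\ge0$ are nondecreasing, then
$$\mathbb E\Big\langle\prod_\mu\phi_\mu(|z_\mu|)\Big\rangle\le\prod_\mu\langle\phi_\mu(|z_\mu|)\rangle_0 .$$

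(b) For any set $B$ of patterns, the averaged probability that all of them are perfectly retrieved is at most the product of their isolated probabilities.

(c) If $\rho_\mu$ is Gaussian, or if the amplitudes of pattern $\mu$ are equal, then $\mathbb E\langle m_\mu^2\rangle\le\langle m_\mu^2\rangle_0$.

We use two lemmas. The first is an instance of the bound of diversity by magnitude, due to Leinster and Meckes [10]. We include a direct proof.

**Lemma 1.** Let $\kappa$ be a law on $G$ with $\hat\kappa\ge0$. If $g\ge0$ and $\kappa*g>0$, then $\mathbb E[g/(\kappa*g)]\le1$.

*Proof.* Put $k=\kappa*g$ and $h=g/k$. Since $\hat\kappa\ge0$ and $\hat\kappa(\emptyset)=1$,

$$
(\mathbb Eh)^2\le\mathbb E[h\,(\kappa*h)]
=\mathbb E\sum_s\kappa(s)\frac{g(\epsilon)g(\epsilon s)}{k(\epsilon)k(\epsilon s)}
\le\mathbb E\sum_s\kappa(s)\frac{g(\epsilon)g(\epsilon s)}{k(\epsilon)^2}=\mathbb Eh .
$$

The last inequality uses $2/(xy)\le x^{-2}+y^{-2}$ and the symmetry $\epsilon\leftrightarrow\epsilon s$. ∎

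**Lemma 2.** Let $R$ be any product law on $[0,\infty)^P$ and $f\ge0$ any nonzero function on $G$. Let $\phi(u)=\prod_\mu\phi_\mu(u_\mu)$ with each $\phi_\mu\ge0$ nondecreasing. Then

$$
\mathbb E\,\frac{\int R(du)\,\phi(u)\,\Pi_u*f}{\int R(du)\,\Pi_u*f}\le\int\phi\,dR. \tag{3}
$$

*Proof.* Each $\phi_\mu$ is a positive mixture of indicators of upper half-lines $H_\mu$. We may therefore assume $\phi_\mu=1_{H_\mu}$, with $R_\mu(H_\mu)>0$.

For a set $B$ of patterns, let $p_B$ be the probability that $u_\mu\notin H_\mu$ exactly for $\mu\in B$. If $p_B>0$, let $f_B$ be the conditional average of $\Pi_u*f$ on this event. By convexity of $1/x$, the left side of (3) is

$$
p_\emptyset\,\mathbb E\frac{f_\emptyset}{\sum_Bp_Bf_B}\le p_\emptyset\sum_Bp_B\,\mathbb E\frac{f_\emptyset}{f_B}.
$$

It remains to show $\mathbb E[f_\emptyset/f_B]\le1$. The patterns outside $B$ contribute the same convolutions to $f_\emptyset$ and $f_B$. Let $\tilde f$ be the result of applying these to $f$. By convexity again, $\mathbb E[f_\emptyset/f_B]$ is at most an average of terms

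$$
\mathbb E\big[(\Pi^B_{u'}*\tilde f)/(\Pi^B_u*\tilde f)\big],\qquad u'_\mu>u_\mu\ \text{ for all }\mu\in B,
$$

where $\Pi^B$ acts only on the links of $B$. Now $\Pi_u^B=\kappa*\Pi^B_{u'}$, where $\kappa$ has independent coordinates on these links with means $\tanh(w_i^\mu u_\mu)/\tanh(w_i^\mu u'_\mu)\in[0,1]$. By Lemma 1 each term is at most one. ∎

*Proof of Theorem 1.* Part (a) is (2) combined with (3).

For (b), perfect retrieval means that the alignments of a pattern are all equal. Let $\kappa$ be the factor of $\Pi$ belonging to $B$, so that $\hat\kappa\ge0$. Let $g$ be the convolution of $f$ with the remaining factor. Since $g$ is even, (2) gives the required probability as its isolated value times $\mathbb E[g/(\kappa*g)]$, and Lemma 1 applies.

For (c) with a Gaussian prior, $z_\mu$ given $\sigma$ has mean $\beta m_\mu$ and variance $\beta$. Thus $\langle z_\mu^2\rangle=\beta+\beta^2\langle m_\mu^2\rangle$, and (a) applies.

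For (c) with equal amplitudes $w$, absorb the other patterns into $\nu$, so that $P=1$ and $f>0$. Fix two links, labelled 1 and 2. It suffices to show that the averaged probability of $s_1=s_2$ is at most $\theta=\Pi(s_1=s_2)$.

Split $\Pi*f=X+Y$ into the terms with $s_1=s_2$ and those with $s_1\ne s_2$. The probability in question is $\mathbb E[X/(X+Y)]$. Flipping two unequal alignments exchanges them, which preserves $\Pi$. Hence $Y$ is invariant under the joint flip of $\epsilon_1,\epsilon_2$. By concavity in $X$, averaging $f$ over this flip cannot decrease $\mathbb E[X/(X+Y)]$.

The averaged $f$ consists of two functions $f_\pm$ of the remaining coordinates, indexed by the product of the first two. With $t=\tanh(wu)$, and with $\Pi_u$ now acting on the remaining coordinates, put

$$
X_\pm=\int R(du)\,\frac{1+t^2}{2}\,\Pi_u*f_\pm,\qquad Y_\pm=\int R(du)\,\frac{1-t^2}{2}\,\Pi_u*f_\pm .
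$$

Let $c_\pm=X_\pm/Y_\mp$ and $r=\sqrt{c_+c_-}$. Then $r\ge1$ because $X_\pm\ge Y_\pm$. Twice our probability is at most the expectation of

$$
\frac{c_+}{1+c_+}+\frac{c_-}{1+c_-}=1+\frac{r^2-1}{1+r^2+c_++c_-}\le\frac{2r}{1+r}.
$$

Apply Lemma 2 with $R$ reweighted by $1-t^2$ and with $\phi=(1+t^2)/(1-t^2)$. It gives $\mathbb E[X_\pm/Y_\pm]\le\theta/(1-\theta)$. By Cauchy–Schwarz $\mathbb Er\le\theta/(1-\theta)$, and Jensen's inequality then gives $\mathbb E[r/(1+r)]\le\theta$. ∎

A Hebbian pattern of degree two is a single bond. Part (b) therefore extends the bound of [7] to any number of bonds with independent unbiased signs. The averaged probability that they are all satisfied is at most $\prod_b(1+\tanh\beta|J_b|)/2$.

By (a), $|z_\mu|$ is stochastically smaller than in isolation. The corresponding statement for $|m_\mu|$ is false for general backgrounds. Take one Hebbian pattern with four entries $\pm1$, and $\nu\propto1+x\sigma_1\sigma_2\sigma_3\sigma_4$ with $0<x<1$. Put $y=\langle s_1s_2s_3s_4\rangle_0\in(0,1)$. By (2), the averaged probability of $m=0$ is its isolated value times $(1-x^2y)/(1-x^2y^2)$, which is less than one.

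*Blind heating –* For the Hebb rule we can compare a network with any weaker version of itself. Consider one pattern of degree $e$, put $v_i=\sqrt\beta\,w_i$, and rescale $u$. The isolated law of the alignments is

$$
\Pi^v(s)\propto\int_0^\infty \mathrm e^{-u^2/2+u\sum_iv_is_i}\,du .
$$

A random global flip turns it into the Curie–Weiss law $\mathrm{CW}^v(s)\propto\exp[\frac12(\sum_iv_is_i)^2]$.

**Theorem 2.** If $0\le v_i'\le v_i$ for all $i$, there is a probability law $\kappa$ on $\{\pm1\}^e$ such that $\Pi^{v'}=\kappa*\Pi^v$ and $\mathrm{CW}^{v'}=\kappa*\mathrm{CW}^v$.

Thus flipping a random set of spins, chosen independently of the configuration, turns a cold sample into an exact hot one. In coding theory this relation is called degradation [11].

It is elementary for independent spins, but it fails for general ferromagnets. If it held between $\beta$ and $x\beta$, the ratios $\langle s_is_j\rangle_{x\beta}/\langle s_is_j\rangle_\beta$ would form a correlation matrix. As $\beta\to0$ these ratios tend to $x^{{\rm dist}(i,j)}$. On the graph $K_{2,3}$ the vector $(3,3,-2,-2,-2)$ gives the quadratic form $6(1-x)(5-7x)$, which is negative for $5/7<x<1$.

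*Proof.* It suffices to treat $\Pi^v$, since convolutions commute. We may assume $v_i'>0$, the general case following by compactness of the set of laws $\kappa$.

Encode a set $S$ by $\eta_i=-1$ for $i\in S$ and $\eta_i=1$ otherwise. For $\lambda\ge1/2$ define

$$
M_\eta(\lambda)=\int_0^\infty \mathrm e^{-\lambda u^2}\prod_i\big(\mathrm e^{v_iu}+\eta_i\mathrm e^{-v_iu}\big)\,du ,
$$

so that $\hat\Pi^v(S)=M_\eta(\tfrac12)/M_{\mathbf 1}(\tfrac12)$. Let $[\cdot]_{\eta,\lambda}$ be the average with respect to this positive integrand. Put $W_\eta(\lambda)=[u^2]_{\eta,\lambda}=-\partial_\lambda\ln M_\eta$. This function decreases in $\lambda$, and

$$
[\mathrm e^{-tu^2}]_{\eta,\lambda}=\exp\Big(-\int_\lambda^{\lambda+t}W_\eta\Big). \tag{4}
$$

We first derive a closed equation for $W$. Applying either $u\partial_u$ or $v_i\partial_{v_i}$ to the logarithm of the $i$th factor gives the same function $b_i(u)$. With $\gamma_n=(n\pi/2v_i)^2$, $n\ge1$, it equals

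$$
v_iu\tanh v_iu=\sum_{n\ \rm odd}\frac{2u^2}{u^2+\gamma_n}
\qquad\text{or}\qquad
v_iu\coth v_iu=1+\sum_{n\ \rm even}\frac{2u^2}{u^2+\gamma_n},
$$

for $\eta_i=1$ and $\eta_i=-1$ respectively. Hence

$$
b_i(u)=\frac{1-\eta_i}2+\int_0^\infty(1-\mathrm e^{-tu^2})\,\big(p_i(t)+\eta_iq_i(t)\big)\,dt, \tag{5}
$$

where $p_i=\sum_n\gamma_n\mathrm e^{-\gamma_nt}$ and $q_i=\sum_n(-1)^{n+1}\gamma_n\mathrm e^{-\gamma_nt}$. Note that $|q_i|\le p_i$ and $\int t\,p_i\,dt<\infty$. Subtracting the two cases of (5) gives

$$
\int_0^\infty(1-\mathrm e^{-tu^2})\,2q_i\,dt=1-\frac{2v_iu}{\sinh2v_iu}=1-\prod_n\frac{1}{1+u^2/\gamma_n}. \tag{6}
$$

Differentiate in $u^2$ and use uniqueness of Laplace transforms. This identifies $2q_i$ as the density of a sum of independent exponential variables with rates $\gamma_n$, a classical fact [12]. In particular $q_i\ge0$ and $\int q_i=1/2$.

For a bounded function $V_\eta(\lambda)\ge0$, write $I_t=\int_\lambda^{\lambda+t}V_\eta$ and define

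$$
\begin{aligned}
\mathcal B_i(V)&=\frac{1-\eta_i}2+\int_0^\infty(1-\mathrm e^{-I_t})(p_i+\eta_iq_i)\,dt\\
&=\frac12+\int_0^\infty\big[(1-\mathrm e^{-I_t})\,p_i-\eta_i\,\mathrm e^{-I_t}q_i\big]\,dt .
\end{aligned} \tag{7}
$$

By (4) and (5), $[b_i]_{\eta,\lambda}=\mathcal B_i(W)$. The derivative of $u$ times the integrand of $M_\eta$ integrates to zero, so

$$
2\lambda W=1+\sum_i\mathcal B_i(W). \tag{8}
$$

We next solve (8) by iteration, setting $W^0=0$ and $2\lambda W^{n+1}=1+\sum_i\mathcal B_i(W^n)$. The first line of (7) shows that $\mathcal B_i$ is nonnegative and monotone, and that $\mathcal B_i(cV)\ge c\,\mathcal B_i(V)$ for $0\le c\le1$. Therefore $0\le W^n\le W$.

The right side of (8) decreases in $\lambda$, so $1\le2\lambda W\le K:=\max_\eta W_\eta(\tfrac12)$. If $W^n\ge cW$ with $0\le c\le1$, then

$$
2\lambda W^{n+1}\ge1+c\,(2\lambda W-1)\ge\Big(c+\frac{1-c}K\Big)2\lambda W .
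$$

By induction $W^n\ge[1-(1-1/K)^n]\,W$, and so $W^n\to W$.

Now let $\mathcal C$ be the closed convex cone of functions of $\eta$ whose expansion in the monomials $\eta_D$ has only nonpositive coefficients, apart from an arbitrary constant term. If $I\in\mathcal C$, the exponential series shows that all coefficients of $\mathrm e^{-I}$ are nonnegative. By the second line of (7), if $V(\lambda)\in\mathcal C$ for every $\lambda$, the same is true of $\mathcal B_i(V)$. Thus every $W^n$ lies in $\mathcal C$, and hence so do $W$ and $\mathcal B_i(W)$.

At $\lambda=1/2$ this gives rates $r_i(D)\ge0$, depending on $v$, such that

$$
v_i\partial_{v_i}\ln\hat\Pi^v(S)=[b_i]_{\eta,1/2}-[b_i]_{\mathbf 1,1/2}=\sum_{D\ne\emptyset}r_i(D)\big(1-(-1)^{|S\cap D|}\big). \tag{9}
$$

Integrating along the segment from $v'$ to $v$, we find constants $\Lambda_D\ge0$ with

$$
\hat\Pi^{v'}(S)/\hat\Pi^v(S)=\exp\Big[-\sum_D\Lambda_D\big(1-(-1)^{|S\cap D|}\big)\Big].
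$$

The right side is $\hat\kappa(S)$ for the law that flips each set $D$ an independent Poisson$(\Lambda_D)$ number of times. ∎

The proof also bounds the total rates $r(D)=\sum_ir_i(D)$:

$$
\sum_Dr(D)\le K,\qquad r(\{i\})\ge\frac{v_i\sqrt K}{\sinh(2v_i\sqrt K)},\qquad K\le1+e+\sqrt K\sum_iv_i. \tag{10}
$$

For the first bound, sum (9) over $i$, use (8), and average over $\eta$. For the second, keep only the last term of (7) and use $I_t\le Kt$ together with (6). The third follows from (8) and $b_i\le1+v_iu$.

*Critical surface –* Returning to the Hebbian network, define the free energy cost of cross-talk and the retrieval loss of pattern $\mu$ by

$$
\Delta=\ln\mathbb EZ-\mathbb E\ln Z,\qquad \ell_\mu=\beta\big(\langle m_\mu^2\rangle_0-\mathbb E\langle m_\mu^2\rangle\big).
$$

Here $\mathbb EZ$ equals the partition function of the isolated patterns.

**Theorem 3.** For the Hebb rule with unbiased signs and any background, $\mathbb E\,\Phi(Z/\mathbb EZ)$ is nondecreasing in $\beta$ and in each amplitude, for every convex $\Phi$. In particular so is $\Delta$, and every link satisfies

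$$\mathbb E\langle\xi_i^\mu\sigma_im_\mu\rangle\le\langle\xi_i^\mu\sigma_im_\mu\rangle_0 .$$

*Proof.* Let $L=Z/\mathbb EZ$. By (2) and Theorem 2, lowering any of the $v_i^\mu$ replaces $L$ by $\kappa*L$ for some law $\kappa$. Jensen's inequality gives $\mathbb E\Phi(\kappa*L)\le\mathbb E\Phi(L)$. The choice $\Phi=-\ln$ gives $\Delta$, and the last claim is $\partial\Delta/\partial w_i^\mu\ge0$. ∎

The same argument gives the loss exactly. Let a superscript $D$ denote reversal of the signs $\epsilon_i^\mu$ with $i\in D$. Equation (9) reads $v_i\partial_{v_i}L=\sum_Dr_i(D)(L-L^D)$. Also $\ell_\mu=\sum_iv_i^\mu\,\partial\Delta/\partial v_i^\mu$. Symmetrizing between $\epsilon$ and $\epsilon^D$, we get

$$
\ell_\mu=\sum_{\emptyset\ne D\subseteq O(\mu)}r(D)\;\mathbb E\frac{(Z^D-Z)^2}{2ZZ^D}. \tag{11}
$$

To relate this to cavity quantities, let $\mathbb E_\mu$ average over the signs of pattern $\mu$, and let $\langle\cdot\rangle_{\setminus\mu}$ be the Gibbs average without that pattern. Expanding $F_\mu$ in monomials gives

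$$
g_\mu:=\frac{Z}{\mathbb E_\mu Z}=1+\sum_S\langle s_S\rangle_0\,\epsilon^\mu_S\,\langle\sigma_S\rangle_{\setminus\mu}, \tag{12}
$$

where $S$ runs over the nonempty even subsets of $O(\mu)$. Moreover $|\ln g_\mu|\le\omega_\mu:=\frac12(\sum_iv_i^\mu)^2$, because $1\le F_\mu\le \mathrm e^{\omega_\mu}$.

In (11) we may replace $Z$ by $g_\mu$. We have $\mathbb E(g_\mu^D-g_\mu)^2\le4\,\mathbb E(g_\mu-1)^2$, while the Poincaré inequality on the cube gives $\mathbb E(g_\mu-1)^2\le\frac14\sum_i\mathbb E(g_\mu^{\{i\}}-g_\mu)^2$. Together with (10), these imply

$$
C^{-1}\ell_\mu\le\mathbb E(g_\mu-1)^2=\sum_S\langle s_S\rangle_0^2\;\mathbb E\langle\sigma_S\rangle_{\setminus\mu}^2\le C\ell_\mu , \tag{13}
$$

where $C$ depends only on upper bounds for $e_\mu$ and the $v_i^\mu$.

The loss therefore vanishes exactly when the even cavity correlations do. For uniform $\nu$, it is strictly positive if and only if $\mu$ lies on a loop. Indeed, if there is no such loop, the neurons of $O(\mu)$ are independent and uniform in the cavity system. If there is one, two of them are connected in that system, and they are positively correlated when all signs are $+1$.

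Call a sequence of networks *free of cross-talk* at $\beta$ if $\ell:=P^{-1}\sum_\mu\ell_\mu\to0$. In view of (13), this extends the zero-cavity-field phase of [5] to arbitrary graphs.

**Theorem 4.** Take any sequence of Hebbian networks with unbiased signs, uniform background and uniformly bounded amplitudes, such that

$$
\lim_{k\to\infty}\sup_N\frac1P\sum_{\mu:\,e_\mu>k}e_\mu^2=0. \tag{14}
$$

At fixed $\beta>0$, the sequence is free of cross-talk if and only if $\Delta/P\to0$. It then remains so when $\beta$ is lowered, when amplitudes are reduced, and when links or patterns are deleted (keeping the normalization $P$). In particular there is a $\beta_c\in[0,\infty]$ such that $\ell\to0$ for all $\beta<\beta_c$ and $\limsup\ell>0$ for all $\beta>\beta_c$.

*Proof.* By Theorem 3, only the equivalence needs proof.

Replace $\beta$ by $x\beta$. The derivative of $\Delta$ at $x=1$ is $P\ell/2$. The function $\mathbb E\ln Z$ is convex in $x$. Pattern $\mu$ contributes to $\ln\mathbb EZ$ a term with first derivative in $[0,\omega_\mu]$ and second derivative at most $\omega_\mu^2$. For $0<h<1$ it follows that

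$$
0\le\Delta|_{x=1-h}\le\Delta-\frac{hP\ell}2+h\sum_\mu\min(h\omega_\mu^2,\omega_\mu).
$$

Suppose $\Delta/P\to0$. Divide by $hP$, pass to the limit along the sequence, and let $h\to0$ using (14). This gives $\ell\to0$.

For the converse we use subadditivity of entropy [13, Ch. 4] in the following form. Let $\Pi$ be a product law, and let $\psi$ and $\psi_\mu$ be positive probability densities relative to it, with $\psi_\mu$ independent of block $\mu$. Then

$$\sum_s\Pi\,\psi\ln\psi\le\sum_\mu\sum_s\Pi\,\psi\ln(\psi/\psi_\mu).$$

For uniform $\nu$, the function $f$ is the density of the uniform law on the gauge subgroup $\{(\sigma_i\tau_\mu)\}$ of $G$. Hence $L$ and $\mathbb E_\mu L$ are gauge invariant, and $\sum_s\Pi\,\varphi=\mathbb E[L\varphi]$ for every gauge invariant $\varphi$. We may thus take $\psi=1/L$ and $\psi_\mu=1/\mathbb E_\mu L$, which yields

$$
\Delta\le\sum_\mu\mathbb E[-\ln g_\mu].
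$$

Each term is at most $\omega_\mu$. Since $\mathbb Eg_\mu=1$, it is also at most

$$\mathbb E[1/g_\mu-1]=\mathbb E[(g_\mu-1)^2/g_\mu]\le C\mathrm e^{\omega_\mu}\ell_\mu ,$$

by (13). Therefore $\Delta/P\le C_k\ell+P^{-1}\sum_{e_\mu>k}\omega_\mu$ for every $k$, with $C_k$ independent of $N$. If $\ell\to0$, then (14) gives $\Delta/P\to0$. ∎

*Non-symmetric pattern distributions –* We finally take entries $\pm1$ with probabilities $(1\pm a)/2$, as in [5], and keep the definition of $\ell_\mu$. Negative $\ell_\mu$ means constructive interference. For $|a|=1$ the Hebbian network with uniform background is a ferromagnet. Its pair correlations increase with the couplings [14], so $\ell_\mu\le0$ at every temperature. For intermediate bias both signs occur.

**Theorem 5.** Consider the Hebb rule with entries $\pm1$, uniform background and $0<|a|<1$.

(a) On a fixed finite network with a loop, every pattern lying on a loop has $\ell_\mu<0$ for small $\beta>0$, whereas $\sum_\mu\ell_\mu>0$ for large $\beta$.

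(b) Let $P=\alpha N$, let the pattern degrees have a fixed distribution with finite support, and let the sets $O(\mu)$ be independent and uniform given their sizes. Include them in the average $\mathbb E$. For fixed $\beta>0$ and a pattern whose degree $e\ge2$ lies in that support,

$$
\lim_{\alpha\to\infty}\limsup_{N\to\infty}\big|\ell_\mu-\beta e(e-1)(\Xi_e-a^2)\big|=0,\qquad
\Xi_e=\frac{\langle\sinh^2z\,\cosh^{e-2}z\rangle_z}{\langle\cosh^ez\rangle_z},
$$

where $z$ is a centered Gaussian of variance $\beta$.

*Proof.* (a) Take the right side of (12) as the definition of $g_\mu$. Expanding $m_\mu^2F_\mu$ in the same way gives, for any signs,

$$
\langle m_\mu^2\rangle-\langle m_\mu^2\rangle_0=g_\mu^{-1}\sum_S\mathrm{Cov}_0(m_\mu^2,s_S)\,\epsilon_S^\mu\,\langle\sigma_S\rangle_{\setminus\mu}.
$$

As $\beta\to0$, $g_\mu\to1$, and the covariance tends to 2 for $|S|=2$ and to 0 otherwise.

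Suppose there are $n\ge1$ shortest loops through $\mu$, each containing $k$ other patterns. In the high-temperature expansion of $\langle\sigma_S\rangle_{\setminus\mu}$, every term contains a path joining two neurons of $O(\mu)$, so this correlation is $O(\beta^k)$. For pairs $S$, the terms of order $\beta^k$ correspond to the shortest loops, each of which has $2k+2$ distinct links. Hence

$$
\mathbb E\langle m_\mu^2\rangle-\langle m_\mu^2\rangle_0=2n\,a^{2k+2}\beta^k+O(\beta^{k+1}),
$$

which is positive for small $\beta$.

As $\beta\to\infty$, $\langle m_\mu^2\rangle_0\to e_\mu^2$. With a fixed positive probability, the signs around a given loop multiply to $-1$. Its patterns cannot then all be perfectly retrieved, so $\sum_\mu m_\mu^2\le\sum_\mu e_\mu^2-4$ for every $\sigma$. This proves the second claim.

(b) Fix $\sigma$ with magnetization $M=N^{-1}\sum_i\sigma_i$. The $m_\mu^2$ are independent and bounded, with means $e_\mu+e_\mu(e_\mu-1)a^2M^2+O(1/N)$. Apply Hoeffding's inequality and a union bound over the $2^N$ configurations. With probability tending to one, the empirical mean of $m_\mu^2$ in each degree class is within $O(\alpha^{-1/2})$ of its expectation, simultaneously for all $\sigma$.

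On this event, comparison with the configuration $\sigma\equiv1$ bounds the Gibbs probability of $M^2<1-\delta$ by

$$2^N\exp\{-\beta\alpha N[c\,\delta-O(\alpha^{-1/2})]\},$$

where $c>0$ depends only on $a$ and the degree distribution. For large $\alpha$ this tends to zero as $N\to\infty$. Patterns of equal degree are exchangeable, so $\mathbb E\langle m_\mu^2\rangle\to e+e(e-1)a^2$ in the stated limit. Finally, $\langle m_\mu^2\rangle_0=e+e(e-1)\Xi_e$. ∎

The quantity $\Xi_e$ is the coefficient that governs the bifurcations in [5]. It is the mean of $\tanh^2z$ under the Gaussian law reweighted by $\cosh^ez$, so it increases to 1 with $e$. At high load, bias therefore helps the small patterns, for which $\Xi_e<a^2$, and harms the large ones, for which $\Xi_e>a^2$.

In conclusion, with unbiased signs no Hebbian architecture can raise the mean square overlap, or the probability of perfect parallel retrieval, above that of isolated patterns. For entries $\pm1$ the same is true for general symmetric hidden priors. Theorems 1–3 use no sparsity, so they also apply to the fully connected Hopfield model at finite size. The blind heating of the Curie–Weiss model makes the cost of cross-talk monotone in every link. Under the conditions of Theorem 4 this excludes re-entrance of the cross-talk-free phase in noise, dilution or load, although it does not locate the critical surface. Constructive interference of the kind suggested in [5] does occur, and for the mean square overlap it requires bias. We leave open whether Theorem 1(a) extends from products to all increasing functions of the $|z_\mu|$.
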